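# The cost of controlling the zero-temperature Ising model in three and more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

De Jongh, Boucherie and van Lieshout showed how a decision maker who flips one spin every $\kappa$ Metropolis steps should grow a planar Ising droplet, in the limit of low temperature and long adjustment time $\kappa$. We determine how far such control extends to the torus of dimension $d\ge3$ and side $N>2^d$. We work at zero temperature in a small positive field, and start from a box with sides between $2$ and $N/4$.

If the system relaxes fully between decisions, then the all-plus configuration can be reached if and only if at least $2^{d-2}$ spins may be flipped at once. With single flips and $N^d\le\kappa\le N^{2d}$, let $\tau\approx\kappa/N^d$ be the number of sweeps between decisions. For $d=3,4,5$, the optimal expected number of decision epochs is $N^{d-1}+Ne^{b_d\tau}$, up to constants and a power of $\tau$, where $b_d=1,6,27$. For general $d$, we obtain lower and upper exponents that are both of order $4^d/\sqrt d$. For $d=3$ and $\tau-\ln N\to\infty$, we also find the leading constant as $N\to\infty$. The lower bounds hold for all policies. In high dimensions they rest on a version of Talagrand's isoperimetric inequality that does not involve the dimension of the hypercube.

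## 1 Introduction

At low temperature, a small droplet of $+$-spins in the Ising model does not grow by itself, even when the magnetic field favours it. De Jongh, Boucherie and van Lieshout (2025) formulated the problem of helping it as a *spatiotemporal Markov decision process* (STMDP), in which one spin may be flipped every $\kappa$ Metropolis steps. Sending first the inverse temperature and then $\kappa$ to infinity, they obtained an auxiliary MDP on rectangles and found its optimal policy. That policy fills the $N\times N$ torus in $O(N)$ decision epochs on average. The approach has since been applied to two droplets (de Jongh, Spitoni and Cirillo, 2025) and to Kawasaki dynamics (Baldassarri and de Jongh, 2026). These works are planar, and the first two list other dimensions as a topic for further research.

In this article, we show that the approach cannot be carried over with single flips, and we measure what control costs instead. Throughout, the dynamics is the zero-temperature limit, the field is small and positive, $d\ge3$ and $N>2^d$. Started from a small box, the auxiliary MDP can reach the target precisely when $2^{d-2}$ simultaneous flips are allowed. A decision maker restricted to single flips must therefore rely on the rare adjustment periods in which the system fails to relax. These are exactly the events that the auxiliary MDP discards.

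Our main results concern this second regime. For $N^d\le\kappa\le N^{2d}$, we construct a policy that needs $O(N^{d-1}+Ne^{b_d\tau})$ epochs on average, where $\tau\approx\kappa/N^d$ and

$$b_d=\binom{2d-3}{d-1}-2^{d-2}. \tag{1}$$

This expression vanishes at $d=2$. No policy achieves a smaller exponent for $d=3,4,5$, and in no dimension can the exponent be lowered by more than an absolute constant factor. For a fixed box in three dimensions, the optimum is $(18+o(1))Ne^\tau$ when $N$ and $\tau-\ln N$ tend to infinity.

Several of our ingredients are known. Growth by lower-dimensional nucleation on the faces of a droplet is familiar from metastability (Ben Arous and Cerf, 1996; Cerf and Manzo, 2013). A parity class of an $r$-cube, with its $2^{r-1}$ sites, appears as a self-sustaining set in two-way bootstrap percolation (Zehmakan, 2018). The term $N^{d-1}$ comes from the classical perimeter argument (see Przykucki and Shelton, 2020), and our policy uses the simplicial order of Harper (1966). The main new ingredient is an isoperimetric inequality for arbitrary induced subgraphs of hypercubes. It is needed because the decision maker is not obliged to build a nucleus inside a single small cube.

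Section 2 proves this inequality. Section 3 defines the control problems and states the main results. Section 4 contains their proofs, and Section 5 discusses what remains open.

## 2 Degrees in subgraphs of the hypercube

### 2.1 Two isoperimetric inequalities

Call a finite graph *cubical* if it is an induced subgraph of the hypercube $\{0,1\}^D$ for some $D$. We identify it with its vertex set $S$, and write $e(S)$ for its number of edges and $\deg_S(x)$ for the degree of $x$. A cubical graph is bipartite, and any two of its vertices have at most two common neighbors.

**Theorem 2.1** (Harper, 1964; Bernstein, 1967; Hart, 1976). *A cubical graph $S$ with $n\ge1$ vertices satisfies*

$$e(S)\le\sum_{i=0}^{n-1}\nu(i)\le\frac n2\log_2n,$$

*where $\nu(i)$ is the sum of the binary digits of $i$.*

In particular, a nonempty cubical graph with fewer than $2^s$ vertices has a vertex of degree less than $s$. We need many such vertices. Write $x_+=\max\{x,0\}$.

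**Theorem 2.2.** *For every cubical graph $S$ with $n\ge1$ vertices and every real $s\ge\log_2n$,*

$$\frac1n\sum_{x\in S}\sqrt{(s-\deg_S(x))_+}\ \ge\ \sqrt{s-\log_2n}-2.$$

*Consequently, if $n\le2^{s-9}$, then at least $n/\sqrt s$ vertices have degree less than $s$.*

For $s=D$, inequalities of this type go back to Talagrand (1993). Building on Kahn and Park (2020), Durcik, Ivanisvili, Roos and Xie (2026) proved the case $s=D$, $n\le2^{D-1}$ without the term $-2$. Theorem 2.2 allows $s$ to be far smaller than $D$, so that some degrees may exceed $s$. For a related dimension-free stability result, see Keevash and Long (2017).

### 2.2 A square root inequality for filtrations

The following lemma is in the spirit of the inequality of Lépingle (1978). The variables $u_i$ are not assumed to be adapted.

**Lemma 2.3.** *On a finite probability space, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_D$ be a filtration in which $\mathcal F_0$ is trivial and $\mathcal F_D$ contains all events. Let $u_i$ and $q_i$ take values in $[0,1]$. Suppose that $q_i$ is $\mathcal F_{i-1}$-measurable and $q_i\le\mathbb E[u_i\mid\mathcal F_{i-1}]$. Then, for every $K\ge0$,*

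$$\mathbb E\sqrt{\Big(K+\sum_{i=1}^D(u_i-q_i^2)\Big)_+}\ \ge\ \sqrt K.$$

*Proof.* For a random variable $Z$ with finitely many values and $t\in[0,1]$, define

$$L_Z(t)=\min\{\mathbb E[Z\varphi]:0\le\varphi\le1,\ \mathbb E\varphi=t\},\qquad \Psi(Z)=\Big(2\int_0^1L_Z(t)_+\,dt\Big)^{1/2}.$$

The number $L_Z(t)$ is the integral over $[0,t]$ of the nondecreasing quantile function of $Z$. Thus $L_Z$ depends only on the law of $Z$, is convex, and vanishes at $0$. For a constant $z$ we have $\Psi(z)=\sqrt{z_+}$. If $Y\ge0$ and $Y'$ is an independent copy of $Y$, then

$$\Psi(Y)^2=\mathbb E\min\{Y,Y'\}=\int_0^\infty\mathbb P(Y>x)^2\,dx. \tag{2}$$

We establish two properties of $\Psi$.

(a) *If $0\le u\le1$ and $0\le q\le\mathbb Eu$ with $q$ constant, then $\Psi(Z+u-q^2)\ge\Psi(Z)$.*

Since $u\varphi\ge(u+\varphi-1)_+$, we have $L_{Z+u-q^2}\ge L_Z+g$, where $g(t)=(t+q-1)_+-q^2t$. The function $g$ is convex, with $g(0)=0$ and $\int_0^1g=0$. It is therefore first nonpositive and then nonnegative, so $\int_{t_0}^1g\ge0$ for every $t_0$. Choose $t_0$ such that $L_Z\le0$ on $[0,t_0]$ and $L_Z>0$ on $(t_0,1]$. Then

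$$\Psi(Z+u-q^2)^2\ge2\int_{t_0}^1(L_Z+g)\ge\Psi(Z)^2.$$

(b) *If the law of $Z$ is a finite mixture of the laws of variables $Z_b$ with weights $p_b$, then $\Psi(Z)\le\sum_bp_b\Psi(Z_b)$.*

Each function $(L_{Z_b})_+$ is convex, piecewise linear, nonnegative and zero at $0$. Hence it equals $L_{Y_b}$ for some $Y_b\ge0$. Let $Y$ be the corresponding mixture of the $Y_b$. We have

$$L_Z(t)=\min\Big\{\sum_bp_bL_{Z_b}(t_b):t_b\in[0,1],\ \sum_bp_bt_b=t\Big\},$$

and likewise for $Y$, so $L_Z\le L_Y$. By (2) and Minkowski's inequality,

$$\Psi(Z)\le\Psi(Y)\le\sum_bp_b\Psi(Y_b)=\sum_bp_b\Psi(Z_b).$$

Now set $Z_j=K+\sum_{i\le j}(u_i-q_i^2)$, and let $\Psi_j$ denote $\Psi$ applied to the conditional law given $\mathcal F_j$. Applying (a) and (b) on each atom of $\mathcal F_{j-1}$ gives

$$\Psi_{j-1}(Z_{j-1})\le\Psi_{j-1}(Z_j)\le\mathbb E[\Psi_j(Z_j)\mid\mathcal F_{j-1}].$$

Since $\Psi_0(Z_0)=\sqrt K$ and $\Psi_D(Z_D)=\sqrt{(Z_D)_+}$, the result follows. ∎

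### 2.3 Proof of Theorem 2.2

Let $X$ be uniform on $S\subseteq\{0,1\}^D$, and let $\mathcal F_i$ be generated by its first $i$ coordinates. Let $p_i$ be the conditional probability, given $\mathcal F_{i-1}$, of the value that $X_i$ takes. Then $q_i=|2p_i-1|$ is $\mathcal F_{i-1}$-measurable, and $\prod_ip_i=1/n$.

Let $u_i$ be the indicator that changing coordinate $i$ of $X$ leads out of $S$. Within an atom of $\mathcal F_{i-1}$, the vertices with $u_i=0$ are split equally between the two values of $X_i$. Hence $\mathbb E[u_i\mid\mathcal F_{i-1}]\ge q_i$. With $K=s-\log_2n$, the identity $\sum_iu_i=D-\deg_S(X)$ gives

$$K+\sum_i(u_i-q_i^2)=s-\deg_S(X)+R,\qquad R=\sum_i\big(\log_2(2p_i)-q_i^2\big).$$

By Lemma 2.3 and subadditivity of $x\mapsto\sqrt{x_+}$, it suffices to prove $\mathbb E\sqrt{R_+}\le2$.

We claim that

$$\tfrac12\big((1+q)^{4/3}+(1-q)^{4/3}\big)\le2^{q^2/3},\qquad 0\le q\le1. \tag{3}$$

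The coefficients of $q^{2k}$ on the left and right are $\alpha_k=\binom{4/3}{2k}$ and $\beta_k=((\ln2)/3)^k/k!$. We have $\alpha_0=\beta_0$ and

$$\alpha_1=\tfrac29<0.23<\beta_1,\qquad \alpha_2=\tfrac5{243}<0.026<\beta_2,\qquad \alpha_3>0.006>\beta_3.$$

For $k\ge3$,

$$\frac{\alpha_{k+1}}{\alpha_k}=\frac{(2k-4/3)(2k-1/3)}{(2k+1)(2k+2)}>0.3>\frac{\beta_{k+1}}{\beta_k}.$$

Thus $\beta_k-\alpha_k$ is nonnegative for $k\le2$ and negative for $k\ge3$. Equality holds in (3) at $q=1$, so

$$\sum_k(\beta_k-\alpha_k)q^{2k}\ge q^4\sum_k(\beta_k-\alpha_k)=0,$$

which proves the claim.

At $q=q_i$, the left side of (3) equals $\mathbb E[(2p_i)^{1/3}\mid\mathcal F_{i-1}]$. Successive conditioning yields $\mathbb E\,2^{R/3}\le1$. By Markov's inequality,

$$\mathbb E\sqrt{R_+}\le\int_0^\infty2^{-t^2/3}\,dt=\frac12\sqrt{\frac{3\pi}{\ln2}}<2.$$

The last assertion of the theorem follows because each summand is at most $\sqrt s$. ∎

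## 3 The $d$-dimensional zero-temperature Ising STMDP

### 3.1 Definition of the Ising STMDP

From now on, $d\ge3$, $N>2^d$ and $V=(\mathbb Z/N\mathbb Z)^d$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

For $h\in(0,1)$, the Hamiltonian of $\sigma\in\{-1,+1\}^V$ is

$$H(\sigma)=-\sum_{\{x,y\}}\sigma(x)\sigma(y)-h\sum_x\sigma(x),$$

where the first sum is over the edges of the torus. As in the planar theory, we take the zero-temperature limit of the Metropolis dynamics. One step then selects a uniform site, sets it to $+1$ if at least $d$ of its $2d$ neighbors are $+1$, and sets it to $-1$ otherwise. Every change strictly lowers $H$. A configuration that no step can change is *robust*.

At each epoch $n=0,1,\dots$, the decision maker flips at most one spin. An *adjustment period* of $\kappa$ steps follows. Policies may be randomized and may depend on the whole history. We measure the adjustment time by

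$$\tau=-\kappa\ln(1-N^{-d})=\frac{\kappa}{N^d}\big(1+O(N^{-d})\big).$$

Thus $e^{-\tau}$ is the probability that a given site is not selected during a period.

Let $T$ be the first epoch at which the configuration, before the decision, is the all-plus configuration $\sigma^+$. Let $T^*$ be the infimum of $\mathbb ET$ over all policies. This criterion corresponds to the discounted reachability objective as the discount factor tends to $1$ (de Jongh, Spitoni and Cirillo, 2025, Theorem 1).

A *seed* is a configuration whose $+$-spins form a box $\prod_i\{0,\dots,\ell_i-1\}$ with $2\le\ell_i\le N/4$. Every seed is robust.

### 3.2 The auxiliary MDP and main results

The states of the *auxiliary MDP with budget $m$* are the robust configurations. An action flips at most $m$ spins, after which the dynamics runs until it reaches a robust configuration. The planar works cited above on Metropolis spin-flip dynamics use $m=1$.

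**Theorem 3.1.** *Let $d\ge3$ and $N>2^d$, and consider the auxiliary MDP with budget $m\ge1$.*

1. *Start from a seed. If $m<2^{d-2}$, then no policy reaches a state with a $+$-spin outside the initial box. If $m\ge2^{d-2}$, then the optimal expected number of epochs to reach $\sigma^+$ lies between $cN^{d-1}/m$ and $CN^{d-1}$.*
2. *Let $m<2^{d-1}$ and $r=d-1-\lfloor\log_2m\rfloor$. Among the robust configurations from which $\sigma^+$ can be reached with positive probability, the least number of $+$-spins lies between $cN^{r-1}$ and $CN^{r-1}$.*

For $m=1$, the discounted reachability value of a seed is therefore zero under every policy. The next two theorems describe the STMDP itself, in which single flips do suffice. Recall $b_d$ from (1), and set

$$a_3=1,\qquad a_4=6,\qquad a_5=27,\qquad a_d=\big\lceil2^{-23}\,4^d/\sqrt d\,\big\rceil\quad(d\ge6).$$

Then $a_d=b_d$ for $d\le5$, and $b_d\le4^d/\sqrt d$ for all $d$.

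**Theorem 3.2.** *Let $d\ge3$, $N>2^d$ and $N^d\le\kappa\le N^{2d}$. From every seed,*

$$c\big(N^{d-1}+N\tau^{-C}e^{a_d\tau}\big)\ \le\ T^*\ \le\ C\big(N^{d-1}+Ne^{b_d\tau}\big).$$

*The lower bound holds for all $\kappa\ge N^d$.*

**Theorem 3.3.** *Let $d=3$, $N>8$ and $\kappa\ge N^3$. From every seed,*

$$c(N^2+Ne^\tau)\le T^*\le C(N^2+Ne^\tau).$$

*Moreover, there is a function $\eta$ of $\tau$ alone, tending to $0$ as $\tau\to\infty$, such that, with $\Lambda=3N-\ell_1-\ell_2-\ell_3$,*

$$(6-\eta(\tau))(\Lambda-3)e^\tau\le T^*\le(6+\eta(\tau))\Lambda e^\tau+CN^2.$$

*In particular, $T^*\sim6\Lambda e^\tau$ if $N\to\infty$ and $\tau-\ln N\to\infty$.*

*Remark 1.* Let $d\in\{3,4,5\}$ and $\kappa\sim\alpha N^d\ln N$ with $\alpha>0$. Theorem 3.2 gives

$$T^*=N^{\max\{d-1,\ 1+b_d\alpha\}+o(1)}.$$

There is thus a transition in the adjustment time at $\alpha=1$, $1/3$ and $1/9$, respectively. Below it, most epochs of our policy go into completing layers. Above it, most go into starting them.

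## 4 Analysis of the Ising STMDP

### 4.1 Additional notation and terminology

A set of fewer than $N$ sites misses a coordinate hyperplane in every direction, so it lies in an induced product of paths. Unary encoding makes a path an induced subgraph of a hypercube. Hence every set of at most $2^d$ sites is cubical.

For $z\in\{0,\dots,N-2\}^d$, let $Q(z)=z+\{0,1\}^d$. The *type* of this cube is the number $k$ of nonzero coordinates of $z$. Its *free face* is the $(d-k)$-dimensional cube

$$F(z)=\{x\in Q(z):x_i=z_i+1\text{ whenever }z_i\ne0\}.$$

Call $Q(z)$ *full* if all its spins are $+1$. The dynamics preserves full cubes, and the policies we construct never flip a $+$-spin.

Suppose that $Q(z-e_i)$ is full for each $i$ with $z_i\ne0$. Then $Q(z)\setminus F(z)$ is all plus, and each site of $F(z)$ has $k$ permanent $+$-neighbors in that set. So a selected site of $F(z)$ is set to $+1$ whenever its $d-k$ neighbors in $F(z)$ are $+1$.

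Our policies fill the cubes in order of increasing type, and within a type in order of increasing coordinate sum. This order guarantees the supposition above. There are at most $CN^k$ cubes of type $k$, and the cube of type $0$ is full in a seed.

### 4.2 The auxiliary MDP

**Lemma 4.1.** *In either control problem, every trajectory from a seed to $\sigma^+$ contains at least $cN^{d-1}$ flips by the decision maker.*

*Proof.* Let $A$ be the set of $+$-spins, and let its perimeter be the number of edges leaving it. A Metropolis step does not increase the perimeter, and a flip increases it by at most $2d$. Initially it is at most $2d(N/4)^{d-1}\le\frac38N^{d-1}$.

If simultaneous flips are performed one by one, then $|A|=\lfloor N^d/2\rfloor$ at some moment. Join each ordered pair of sites by the path that increases the coordinates one after another, modulo $N$. By translation invariance, every edge lies on $N^d(N-1)/2$ of these paths. At least $2|A||V\setminus A|\ge(N^{2d}-1)/2$ paths cross the boundary of $A$. The perimeter at this moment is therefore at least $N^{d-1}$. ∎

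**Lemma 4.2.** *Let $1\le r\le d-1$ and $m<2^{d-r}$. Suppose that every site of $G\subseteq V$ has at most $r-1$ neighbors outside $G$. In the auxiliary MDP with budget $m$, if $G$ is all minus in one state, then it is all minus in the next.*

*Proof.* Put $s=d-r+1$, so that $m<2^{s-1}$. List the sites of $G$ that become $+1$ during the transition, in the order in which they first do so. Apart from at most $m$ flipped sites, each has at least $s$ neighbors earlier in the list.

If the list had $2^s$ or more entries, the first $2^s$ would span at least $s(2^s-m)>s2^{s-1}$ edges. This contradicts Theorem 2.1. Hence the next state has fewer than $2^s$ $+$-spins in $G$. By robustness, each of them has at least $s$ $+$-neighbors in $G$. By Theorem 2.1, there are none. ∎

**Proof of Theorem 3.1.** Applying Lemma 4.2 with $r=2$ to the complement of the box proves the first assertion. The lower bound $cN^{d-1}/m$ follows from Lemma 4.1.

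Consider a cube of type $k<d$ whose turn has come, and suppose that $m\ge2^{d-k-1}$. Set one parity class of its free face to $+1$. With probability at least $c$, every site of the other class is selected before any site of the first class, and the cube becomes full. Repeating the action fills the cube in at most $C$ epochs on average. Cubes of type $d$ fill without intervention. If $m\ge2^{d-2}$, this works for all $k\ge1$, which proves part 1.

In part 2 we have $2^{d-r-1}\le m<2^{d-r}$. The torus contains $\lfloor N/2\rfloor^{r-1}$ disjoint translates of $\{0,1\}^{r-1}\times(\mathbb Z/N\mathbb Z)^{d-r+1}$. By Lemma 4.2, each must initially contain a $+$-spin.

Conversely, set to $+1$ all sites with at most $r-1$ coordinates outside $\{0,1\}$. This set is the union of the cubes of type at most $r-1$, and has at most $CN^{r-1}$ sites. Every other site has at most $r<d$ neighbors in it, so the configuration is robust. The procedure above fills all cubes of type $k\ge r$. ∎

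### 4.3 A policy with single flips

With single flips, a parity class must be set to $+1$ over several epochs. We choose the order so that few of its spins are at risk at any time.

Identify the even vertices of $\{0,1\}^s$ with the subsets of $\{1,\dots,s-1\}$ by dropping the last coordinate. List them as $x_1,\dots,x_{2^{s-1}}$ in *simplicial order*: $x<y$ if $|x|<|y|$, or if $|x|=|y|$ and $\min(x\triangle y)\in x$. Define

- $X_j=\{x_1,\dots,x_j\}$;
- $Y_j$, the set of odd vertices all of whose neighbors lie in $X_j$;
- $W_j$, the set of vertices of $X_j$ that have a neighbor outside $Y_j$.

**Lemma 4.3.** *For $s\ge1$,*

$$\sum_{j=1}^{2^{s-1}}|W_j|\le\gamma_s:=\binom{2s-1}{s}-2^{s-1}.$$

*Proof.* Put $n=s-1$. If $x\in W_j$, then some even vertex $z\notin X_j$ shares a neighbor with $x$. As subsets, they satisfy $|x\triangle z|\le2$, and $x<x_{j+1}\le z$. It therefore suffices to count the pairs $(x,y)$ such that $x<y\le z$ for some $z$ with $|x\triangle z|\le2$.

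There are $P=\frac12\big(\binom{2n}{n}-2^n\big)$ pairs with $x<y$ and $|y|=|x|$. There are $\binom{2n}{n+1}$ pairs with $|y|=|x|+1$.

In the remaining case, $|y|=|z|=|x|+2$ and $z\supset x$. Let $i=\min(x\triangle y)$. If $i\in x$, then $y\cap\{1,\dots,i\}$ is a proper subset of $z\cap\{1,\dots,i\}$, which gives the contradiction $z<y$. So $i\in y$. Moving $i$ from $y$ to $x$ maps these pairs injectively to pairs of the first kind. The total is at most $2P+\binom{2n}{n+1}=\gamma_s$. ∎

**Lemma 4.4.** *Let $1\le s\le d-1$ and $\kappa\ge N^d$. If $s\ge3$, assume also that $\kappa\le N^{2d}$. A cube of type $d-s$ whose turn has come can be filled in at most $Ce^{\gamma_s\tau}$ epochs on average. If $s=2$ and $e^\tau>12$, then $(e^\tau+1)/(\frac16-2e^{-\tau})$ epochs suffice on average.*

*Proof.* Identify the free face $F$ with $\{0,1\}^s$. The policy runs through stages $j=1,\dots,2^{s-1}$, each lasting one epoch. In stage $j$ it flips $x_j$ if this spin is $-1$. The stage *succeeds* if $X_j\cup Y_j$ is all plus at the end of the period. After a failure, the policy returns to stage 1. Success of the last stage fills the cube.

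Put $Y_0=\emptyset$. Stage $j$ succeeds if both of the following occur during its period:

1. no site of $W_j$ is selected;
2. the selections that fall in $F$ begin with all the sites of $Y_j\setminus Y_{j-1}$, once each.

Indeed, these first selections make $X_j\cup Y_j$ all plus. Every site of this set outside $W_j$ has all its $s$ neighbors in $F$ inside the set, so it stays plus.

Conditionally on the first event, the selections are independent and uniform on $V\setminus W_j$. Since $\kappa\ge N^d$, at least $2^s$ of them fall in $F$ with probability at least $c$. Those that do are independent and uniform on $F\setminus W_j$. Hence stage $j$ succeeds with probability at least

$$c\,(1-|W_j|/N^d)^\kappa\ge c'e^{-|W_j|\tau}.$$

Here we used $\ln(1-x)\ge-x-x^2$ for $0\le x\le\frac12$, together with $\kappa\le N^{2d}$. If $s\le2$, then $|W_j|\le1$ and no upper bound on $\kappa$ is needed. A run through the stages lasts at most $2^{s-1}$ epochs, and by Lemma 4.3 it succeeds with probability at least $ce^{-\gamma_s\tau}$.

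For $s=2$, stage 1 succeeds with probability at least $e^{-\tau}$. Stage 2 succeeds if both odd sites are selected during the period and before either even site. This has probability at least $\binom42^{-1}-2e^{-\tau}$, which gives the second bound. ∎

**Lemma 4.5.** *Let $\kappa\ge N^d$. Once all cubes of type less than $d$ are full, the dynamics reaches $\sigma^+$ in at most $CN\ln N$ periods on average.*

*Proof.* The free face of a cube of type $d$ is a single site. Once the cubes with smaller coordinate sum are full, that site becomes permanently $+1$ when it is selected. All cubes with a given coordinate sum are therefore full after at most $\sum_{n\ge0}\min\{1,N^de^{-n}\}\le C\ln N$ further periods on average. There are at most $dN$ coordinate sums. ∎

### 4.4 A dominating process

We turn to lower bounds. Fix a seed and an arbitrary policy, and put $s=d-1$.

A *slab* is a set of the form $\{x:x_i\in\{a,a+1\}\}$. Each site lies in $2d$ slabs, and each site of a slab has exactly one neighbor outside it. We maintain a family $\mathcal L$ of slabs, which initially consists of all slabs disjoint from the seed. Their number is $\sum_i(N-\ell_i-1)\ge N$. Let $B$ be the set of sites that lie in no slab of $\mathcal L$. Every site outside $B$ has at most one neighbor in $B$.

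We also maintain a set $S\subseteq V\setminus B$, initially empty, by the following rules.

- A site outside $B$ that the decision maker flips is added to $S$.
- A selected site outside $B$ belongs to $S$ after the step if and only if it has at least $d$ neighbors in $B\cup S$.
- At certain moments, specified below, we perform a *reset*: all slabs meeting $S$ are deleted from $\mathcal L$, and $S$ is emptied.

A reset moves $S$ into $B$. By induction, all $+$-spins lie in $B\cup S$ at all times. In both applications below, $S$ is always smaller than a slab. Hence $\mathcal L$ must be empty at epoch $T$.

Call $x\in S$ *weak* if $\deg_S(x)<s$, and *strong* otherwise. Define

$$\Phi(S)=s|S|-e(S),$$

and call $\lceil\Phi(S)/s\rceil$ the *level* of $S$. A site added by a Metropolis step has at least $s$ neighbors in $S$, and a site removed by one has at most $s$. This gives three facts.

1. Metropolis steps do not increase $\Phi$.
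2. Selecting a weak site removes it and lowers $\Phi$ by at least $1$.
3. A decision raises the level by at most $1$.

If $|S|\le2^s$, Theorem 2.1 gives $s|S|/2\le\Phi(S)\le s|S|$. Such a set of level $j$ therefore satisfies

$$j\le|S|\le2j. \tag{4}$$

Put $J=2^{s-1}-1$. For $1\le j\le J$, let $\omega_j$ be the least number of weak vertices in a cubical graph that has level $j$ and fewer than $2^s$ vertices. By Theorem 2.1, $\omega_j\ge1$.

**Lemma 4.6.** $\sum_{j=1}^J\omega_j\ge a_d$.

*Proof.* Suppose that $s\ge10$. For $j\le2^{s-10}$, expression (4) and Theorem 2.2 give $\omega_j\ge j/\sqrt s$. The sum is then an integer of size at least $2^{2s-21}/\sqrt s\ge2^{-23}4^d/\sqrt d$. For $s=2$ and for $5\le s\le9$ we have $a_d=1$, and there is nothing to prove.

It remains to treat $s=3,4$. A graph of level $j$ with at most one strong vertex has at least $j$ weak vertices. If there is no strong vertex, this follows from (4). If there is exactly one, then $e(S)\ge s$, so $j\le|S|-1$.

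Let $s=3$, so that $\Phi(S)\le9$ and $|S|\le6$. Cubical graphs with $5$ or $6$ vertices have at most $5$ or $7$ edges, respectively. Hence $|S|\le4$. There is then at most one strong vertex, and the sum is at least $1+2+3=6$.

Let $s=4$, so that $\Phi(S)\le28$ and $|S|\le14$. Cubical graphs with $13$ or $14$ vertices have at most $22$ or $25$ edges, respectively. Hence $|S|\le12$. We show that two or more strong vertices force at least six weak ones.

Since two vertices share at most two neighbors, $t$ strong vertices in one parity class have together at least $4$ neighbors if $t=1$, and at least $6$ if $t\ge2$. If $t\ge4$, they have at least $7$. Otherwise a six-element set would contain four subsets of size four with pairwise disjoint complements, which is impossible.

Let the parity classes have sizes $n_0,n_1$ and contain $t_0\ge t_1$ strong vertices, where $t_0+t_1\ge2$.

- If $t_1=0$, there are at least $n_1\ge6$ weak vertices.
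- If $1\le t_1\le t_0\le4$, there are $(n_1-t_0)+(n_0-t_1)\ge3+3$ weak vertices.
- If $t_0\ge5$, then $n_1\ge7$, so $n_0\le5$ and $t_1\le1$. There are at least $n_1-t_1\ge6$ weak vertices.

Thus $\omega_j\ge\min\{j,6\}$ for $j\le7$, and the sum is at least $27$. ∎

### 4.5 Proof of Theorem 3.2

**Upper bound.** Lemmas 4.4 and 4.5 give

$$T^*\le C\sum_{k=1}^{d-1}N^ke^{\gamma_{d-k}\tau}+CN\ln N.$$

We have $\gamma_1=0$, $\gamma_{d-1}=b_d$ and $\gamma_{t+1}\ge2\gamma_t$. Hence $\gamma_t/(t-1)$ is nondecreasing for $t\ge2$. With $\theta=(d-k-1)/(d-2)$, it follows that

$$N^ke^{\gamma_{d-k}\tau}\le(N^{d-1})^{1-\theta}(Ne^{b_d\tau})^\theta\le N^{d-1}+Ne^{b_d\tau}.$$

Since $N\ln N\le N^{d-1}$, the upper bound follows.

**Lower bound.** Lemma 4.1 gives the term $N^{d-1}$. It also proves the whole bound when $\tau$ is bounded, so we may assume that $\tau$ exceeds a constant depending on $d$.

Use the dominating process, with a reset immediately after any decision that raises the level above $J$. The set $S$ grows by one site at a time. By (4) and induction, it has at most $2J$ sites during every period, and at most $2J+1<2^s$ sites just before a reset.

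During a period, weak sites are selected at most $sJ$ times, since each such selection lowers $\Phi$. While the level is $j$, each step selects a weak site with conditional probability at least $\omega_j/N^d$. Whatever the past, the probability that the level equals $j$ throughout a given period is therefore at most

$$p_j:=\mathbb P\big(\mathrm{Bin}(\kappa,\omega_j/N^d)\le sJ\big)\le C\tau^{sJ}e^{-\omega_j\tau}. \tag{5}$$

The inequality uses $\kappa/N^d\le\tau$ and $1-\omega_j/N^d\le(1-N^{-d})^{\omega_j}$. In the same way, $S$ stays nonempty throughout a given period with conditional probability at most $C\tau^{sJ}e^{-\tau}\le\frac12$.

Suppose that a reset occurs at epoch $n$, so that the level before this decision is $J$. Let $n-k$ be the last earlier epoch at which $S$ was empty before the decision. Metropolis steps cannot add a site to an empty $S$. Hence $S$ is nonempty throughout the periods $n-k,\dots,n-1$.

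For $1\le j\le J$, let $n_j$ be the last of these epochs at which the level before the decision is less than $j$. The level is at most $j$ at the start of period $n_j$ and at least $j$ at its end. So it equals $j$ throughout that period. In particular, the $n_j$ are distinct.

We sum over $k$ and over the at most $k^J$ choices of $(n_1,\dots,n_J)$. Successive conditioning, expression (5) and Lemma 4.6 give

$$\mathbb P(\text{reset at epoch }n)\le\sum_{k\ge J}k^J2^{-(k-J)}\prod_{j=1}^Jp_j\le C\tau^Ce^{-a_d\tau}=:\delta.$$

A reset deletes at most $2d\cdot2^s=d2^d$ slabs. The event $T\le M$ thus requires at least $N/(d2^d)$ resets in the first $M$ epochs. By Markov's inequality,

$$\mathbb P(T\le M)\le d2^d\delta M/N.$$

Taking $M=\lfloor N/(d2^{d+1}\delta)\rfloor$ yields $\mathbb ET\ge(M+1)/2\ge cN/\delta$. ∎

### 4.6 Proof of Theorem 3.3

**Upper bounds.** Exactly $\Lambda$ cubes of type 1 are not contained in the seed. Apply Lemma 4.4 to them with $s=2$, and to the $O(N^2)$ cubes of type 2 with $s=1$. Together with Lemma 4.5, this gives both upper bounds.

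**Lower bounds.** We use the dominating process with a different rule for resets. Call a period *decisive* if $S$ is nonempty just before the decision that opens it. Perform a reset at the end of every decisive period.

In a period that is not decisive, $S$ contains at most the flipped site, and that site is removed if it is selected. Hence period $0$ is not decisive, and, given the history up to epoch $n-1$, period $n$ is decisive with probability at most $e^{-\tau}$.

At the start of a decisive period, $S\subseteq\{x,y\}$ for two sites $x$ and $y$. A site can be added only if it has two neighbors in $S$. So $S$ remains inside $\{x,y\}$, or inside a line of three sites, or inside a unit square with opposite corners $x$ and $y$.

Call $S$ *anchored* if it is a unit square each of whose sites has a neighbor in $B$. Empty and anchored sets do not change. Any other $S$ contains a site with at most two neighbors in $B\cup S$, which is removed when selected. Each change of $S$ lowers the Hamiltonian of the configuration whose $+$-spins are $B\cup S$, so there are at most $15$ changes. The probability that the period ends with $S$ neither empty nor anchored is thus at most

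$$\mathbb P\big(\mathrm{Bin}(\kappa,N^{-3})\le15\big)\le C\tau^{15}e^{-\tau}.$$

The set $S$ can become anchored only if both remaining corners are selected before either of $x$ and $y$. Otherwise one of $x,y$ is removed, leaving a single site or two adjacent sites, to which nothing can be added. Hence $S$ becomes anchored with probability at most $1/6$.

An anchored square meets only one slab of $\mathcal L$. To see this, suppose that a site $v$ of the square lies in such a slab. The unique neighbor of $v$ outside the slab must be its neighbor in $B$. So the neighbors of $v$ in the square lie in the slab, and hence the whole square does. Moreover, the slab is determined by $v$ and its neighbor in $B$.

Any reset deletes at most $24$ slabs. The conditional expected number of slabs deleted in a decisive period is therefore at most

$$\rho(\tau)=\min\big\{24,\ \tfrac16+C\tau^{15}e^{-\tau}\big\}.$$

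We may assume that $\mathbb ET<\infty$. All $\Lambda-3$ initial slabs are deleted before epoch $T$, so

$$\Lambda-3\le\rho(\tau)\sum_{n\ge1}\mathbb P(T>n,\ \text{period }n\text{ is decisive})\le\rho(\tau)e^{-\tau}\sum_{n\ge1}\mathbb P(T>n-1)=\rho(\tau)e^{-\tau}\,\mathbb ET.$$

Since $\rho(\tau)\le24$ and $\rho(\tau)\to1/6$, this inequality and Lemma 4.1 give both lower bounds. ∎

## 5 Discussion

In the plane, a single flip can add a layer to a box with probability bounded away from zero, so the problem survives the reduction to robust configurations. For $d\ge3$, a new layer needs $2^{d-2}$ flips. If they are made one at a time, the unfinished nucleus must survive the intervening periods, and each weak spin costs a factor $e^{-\tau}$ per period. The exponent in Theorem 3.2 is the total of these costs.

Our bounds identify this exponent exactly only for $d\le5$. For $d\ge6$, they determine it up to an absolute constant factor, which we have not tried to optimize. It is natural to ask whether $b_d$ is optimal in every dimension. The leading constant in the regime where $N^{d-1}$ dominates is also open, already for $d=3$. Finally, all our results take the zero-temperature limit first. At positive temperature, thermal nucleation on the faces should eventually compete with the decision maker as $\kappa$ grows.
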